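# ON THE GLOBAL CONVERGENCE OF AN UNDAMPED NEWTON-LIKE METHOD FOR CONVEX POTENTIALS WITH SUITABLY CHOSEN AUXILIARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-like methods of Bartle and of Sahu, Singh and Zhao evaluate the derivative at auxiliary points that the user is free to choose. We ask whether this freedom can replace a line search. Let $F$ be the gradient of a convex $C^2$ function of finitely many variables with a compact initial level set. We prove that the auxiliary point can always be placed so that Bartle's linear equation has a solution achieving the decrease guaranteed for a gradient step. This gives global convergence of the function values with full steps. If the Hessian lies between $mI$ and $MI$ on the whole space, with $m>0$, the convergence factor is $1-m/M$. The known bound for Newton's method with exact line search is $1-m^2/M^2$. Under the same bounds and a uniformly continuous Hessian, we give a finite search for the auxiliary points in Hilbert spaces. It covers a mixing weight $\lambda$ and a nondifferentiable $\ell$-Lipschitz potential term, provided $\lambda^2(M-m)+\ell<m$.

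*2020 Mathematics Subject Classification.* 49M15, 65K10, 90C25.

*Key words and phrases.* Newton-like method, global convergence, convex potential, mean value theorem, nondifferentiable operator.

## 1. Introduction

Let $X$ be a real Hilbert space and let $D\subseteq X$ be open and convex. We write $B_r[x]$ for the closed ball with centre $x$ and radius $r$, $F'_x$ for the Fréchet derivative of an operator $F:D\to X$ at $x$, and $\mathbb N_0=\mathbb N\cup\{0\}$. Self-adjoint operators are ordered by their quadratic forms. For the equation

$$F(x)=0, \tag{1.1}$$

Newton's iteration is

$$x_{n+1}=x_n-F'^{-1}_{x_n}F(x_n),\quad n\in\mathbb N_0. \tag{1.2}$$

In [1], Bartle allowed the derivative to be taken at auxiliary points $z_n\in D$:

$$x_{n+1}=x_n-F'^{-1}_{z_n}F(x_n),\quad n\in\mathbb N_0. \tag{1.3}$$

In [15], Vijesh and Subrahmanyam mixed the two derivatives with a weight $\lambda\in[0,1]$. For the equation

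$$F(x)+G(x)=0, \tag{1.4}$$

in which $G$ need not be differentiable, Sahu and Singh [12] studied

$$x_{n+1}=x_n-\big(\lambda F'_{x_n}+(1-\lambda)F'_{z_n}\big)^{-1}\big(F(x_n)+G(x_n)\big),\quad n\in\mathbb N_0. \tag{1.5}$$

Sahu, Singh and Zhao [13] replaced $F'_x$ by an approximation $A(x)$ and proved semilocal convergence under $\omega$-type conditions.

These results treat $\{z_n\}$ as a perturbation to be tolerated. The points stay near $x_0$, and $x_0$ must already be a good approximation. We ask the opposite question:

*Can the points $z_n$ be chosen so that the iteration, with full steps, converges from an arbitrary starting point?*

On the real line, the mean value theorem supplies a point $z$ with $F(x)=F'_z(x-x^*)$, where $x^*$ is a solution. In $\mathbb R^d$ it supplies only a convex combination of $d$ derivatives (McLeod [8]). A single point may fail to exist even for a strongly convex potential in the plane (Example 3.5).

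The usual ways to globalize (1.2) change the step. Consider $F=\nabla f$ with $0<mI\le F'_x\le MI$ and $\kappa=M/m$. For damped Newton steps, Karimireddy, Stich and Jaggi [6] obtained the factor $1-1/\kappa^2$ in function values. Shea and Schmidt [14] obtained the same factor for exact line search, and reached $1-1/\kappa$ by mixing in gradient steps. Without such bounds, Newton's method with exact line search can fail on a strictly convex $C^2$ function (Jarre and Toint [5]). Other approaches regularize the step [10], or combine an auxiliary point with a line search [11]. Global rates for the undamped method (1.2) are known under an additional structural assumption on $f$ [7].

The purpose of this paper is to answer the question affirmatively for convex potentials.

- Theorem 3.1 is a substitute for the mean value theorem. It applies to any convex $C^2$ function on $D\subseteq\mathbb R^d$ with a compact level set. The Hessian may be singular, in which case (1.3) is read as a linear equation and we select one of its solutions.
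- Corollary 3.2 gives convergence of the function values at rate $O(1/n)$ under these assumptions alone. Corollary 3.3 gives the factor $1-1/\kappa$ under global Hessian bounds, with no damping, regularization or gradient steps.
- Theorem 3.4 treats (1.5) in Hilbert spaces by a finite search. It assumes global Hessian bounds, a uniformly continuous $F'$, an $\ell$-Lipschitz potential operator $G$, and $\lambda^2(M-m)+\ell<m$.

The rates count steps of (1.3) or (1.5). Finding $z_n$ may cost more than a line search, and no gain in total work is claimed. For guaranteed descent, the threshold in Theorem 3.4 is exact at $\lambda=0$ and $\lambda=1$. We do not determine the exact threshold between these values.

Our proofs move the auxiliary point along a curve driven by the residual at the trial point. They average a convexity inequality against a comparison point chosen at the end, as in dual averaging [9], and use the Bregman-distance calculus familiar from [2]. The resulting statement is in the spirit of the multidirectional mean value inequalities of Clarke and Ledyaev [3]. Three examples close the paper.

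## 2. Preliminaries

For a differentiable function $f$, put

$$\Delta_f(w,u)=f(w)-f(u)-\langle\nabla f(u),w-u\rangle .$$

This is nonnegative when $f$ is convex. We need four lemmas.

**Lemma 2.1** (Peano; see [4, Chapter II])**.** *Let $D\subseteq\mathbb R^d$ be open, $V:D\to\mathbb R^d$ continuous and $x\in D$. Then $\dot u=V(u)$, $u(0)=x$, has a $C^1$ solution on an interval $[0,T_+)$, $T_+>0$, such that either $T_+=\infty$ or $u([0,T_+))$ lies in no compact subset of $D$.*

**Lemma 2.2.** *Let $f$ be convex and $C^1$ on an open convex set $D\subseteq\mathbb R^d$, and let $F=\nabla f$. Suppose that $S=\{u\in D:f(u)\le f(x)\}$ is compact, and let $\pi$ be the metric projection onto $S$. Then*

$$\langle F(\pi y),y-w\rangle\ge f(\pi y)-f(w)\quad\text{for all }y\in\mathbb R^d,\ w\in D.$$

*Proof.* If $\langle F(\pi y),y-\pi y\rangle<0$, a short move from $\pi y$ towards $y$ stays in $D$ and lowers $f$. This gives a point of $S$ closer to $y$, which is impossible. Hence $\langle F(\pi y),y-w\rangle\ge\langle F(\pi y),\pi y-w\rangle$, and convexity finishes the proof. □

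**Lemma 2.3.** *Let $P:D\to X$ be $C^1$, with $P'_u$ self-adjoint and invertible for every $u\in D$. Let $g\in X$ and let $u:[0,T]\to D$ be a $C^1$ curve with $u(0)=x$. Put*

$$y(t)=x-P'^{-1}_{u(t)}g,\qquad \nu(t)=P'_{u(t)}\dot u(t).$$

*Then, for every $w\in X$,*

$$\int_0^T\langle\nu(t),y(t)-w\rangle\,dt=-\langle g,u(T)-x\rangle-\langle P(u(T))-P(x),w-x\rangle. \tag{2.1}$$

*Proof.* Self-adjointness gives $\langle\nu(t),y(t)-x\rangle=-\langle\dot u(t),g\rangle$. Also $\nu(t)=\frac{d}{dt}P(u(t))$. Write $y(t)-w=(y(t)-x)-(w-x)$ and integrate. □

A special case explains the method. Let $D=X$, $P=F=\nabla f$ and $g=F(x)$, and suppose that the curve satisfies $F'_{u(t)}\dot u(t)=F(y(t))$ on $[0,1]$. With $T=1$ and $w=u(1)$, identity (2.1) becomes

$$\int_0^1f(y(t))\,dt=f(x)-\Delta_f(x,u(1))-\int_0^1\Delta_f(u(1),y(t))\,dt .$$

So for convex $f$, the full steps along this curve do not increase $f$ on average.

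**Lemma 2.4.** *Let $F=\nabla f$ and $G=\nabla\gamma$ be defined on $X$. Suppose that $F$ is $C^1$ with $mI\le F'_u\le MI$ for all $u$, and that $G$ is $\ell$-Lipschitz. Put $\varphi=f+\gamma$ and $H=F+G$. For $x,v\in X$ and $\lambda\in[0,1]$, let*

$$r=\lambda F'_xv+(1-\lambda)\big(F(x+v)-F(x)\big).$$

*Then*

$$\Delta_\varphi(x+v,x)-\langle r,v\rangle\le-\tfrac12\big(m-\ell-\lambda^2(M-m)\big)\|v\|^2, \tag{2.2}$$

$$\|H(x+v)-H(x)-r\|\le\big(\lambda(M-m)+\ell\big)\|v\|. \tag{2.3}$$

*Proof.* Let $a(t)=\langle F'_{x+tv}v,v\rangle$. Then $\Delta_f(x+v,x)=\int_0^1(1-t)a(t)\,dt$ and $\langle r,v\rangle=\lambda a(0)+(1-\lambda)\int_0^1a(t)\,dt$. Therefore

$$
\begin{aligned}
\Delta_f(x+v,x)-\langle r,v\rangle&=\int_0^1(\lambda-t)a(t)\,dt-\lambda a(0)\\
&\le\Big(\frac{\lambda^2M}{2}-\frac{(1-\lambda)^2m}{2}-\lambda m\Big)\|v\|^2
=\frac{\lambda^2(M-m)-m}{2}\|v\|^2 .
\end{aligned}
$$

Adding $\Delta_\gamma(x+v,x)\le\frac{\ell}{2}\|v\|^2$ gives (2.2). The vector in (2.3) equals

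$$\lambda\int_0^1(F'_{x+tv}-F'_x)v\,dt+G(x+v)-G(x).$$

Since $\|F'_{x+tv}-F'_x\|\le M-m$, (2.3) follows. □

## 3. Convergence analysis

To allow singular derivatives, we write (1.3) as

$$F(x_n)+F'_{z_n}(x_{n+1}-x_n)=0,\quad n\in\mathbb N_0. \tag{3.1}$$

The two forms agree whenever $F'_{z_n}$ is invertible. Our main result compares one step of (3.1) with a displacement $h$.

**Theorem 3.1.** *Let $f$ be a convex $C^2$ function on an open convex set $D\subseteq\mathbb R^d$, and let $F=\nabla f$. Let $x\in D$ and $h\in\mathbb R^d$ satisfy:*

- ($\mathcal C1$) *the set $S=\{u\in D:f(u)\le f(x)\}$ is compact;*
- ($\mathcal C2$) *$x+h\in S$ and $S-h\subseteq D$;*
- ($\mathcal C3$) *$\beta:=f(x)+\langle F(x),h\rangle+\max_{w\in S}\Delta_f(w,w-h)<f(x)$.*

*Then there are $z\in S-h$ and $y\in S$ such that*

$$F(x)+F'_z(y-x)=0\quad\text{and}\quad f(y)\le\beta. \tag{3.2}$$

*Proof.* Put $g=F(x)$. By ($\mathcal C3$), $h\ne0$. Fix $\varepsilon>0$ so small that $\beta_\varepsilon:=\beta+\varepsilon\|h\|^2<f(x)$. Let $P=F+\varepsilon I$, so that $P'_u$ is symmetric and positive definite on $D$. Let $\pi$ be the metric projection onto $S$.

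**Step 1.** Construction of the curve.

By Lemma 2.1, the problem

$$\dot u=P'^{-1}_uF\big(\pi(x-P'^{-1}_ug)\big),\qquad u(0)=x, \tag{3.3}$$

has a solution on an interval $[0,T_+)$ as described there. In the notation of Lemma 2.3, $\nu(t)=F(\pi y(t))$.

The set $U=\{w\in D:f(w)<\beta_\varepsilon\}$ is open, and its closure lies in $S$. It contains $x+h$, because $x+h\in S$ gives

$$f(x+h)=f(x)+\langle g,h\rangle+\Delta_f(x+h,x)\le\beta<\beta_\varepsilon .$$

Let $T$ be the supremum of all $t\le1$ such that $t<T_+$ and $u([0,t])+h\subseteq U$. Then $T>0$. On $[0,T)$ the curve stays in the compact set $S-h\subseteq D$, so $T<T_+$.

Put $\bar u=u(T)$ and $w=\bar u+h\in S$. Either $T=1$ or $f(w)=\beta_\varepsilon$. In both cases,

$$(1-T)f(w)=(1-T)\beta_\varepsilon. \tag{3.4}$$

**Step 2.** The mean of $f(\pi y(t))$ over $[0,T]$ is at most $\beta_\varepsilon$.

Let $v=\bar u-x$, so that $w-x=v+h$. Lemmas 2.2 and 2.3 give

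$$
\begin{aligned}
\int_0^Tf(\pi y(t))\,dt-Tf(w)
&\le-\langle g,v\rangle-\langle F(\bar u)-g+\varepsilon v,\,v+h\rangle\\
&=\langle g,h\rangle-\langle F(\bar u),w-x\rangle-\varepsilon\langle v,v+h\rangle .
\end{aligned}
$$

By the definition of $\Delta_f$,

$$-\langle F(\bar u),w-x\rangle=f(x)-f(w)+\Delta_f(w,\bar u)-\Delta_f(x,\bar u).$$

Here $\Delta_f(x,\bar u)\ge0$, and $\bar u=w-h$ with $w\in S$. Moreover $-\langle v,v+h\rangle\le\|h\|^2/4$. Hence

$$\int_0^Tf(\pi y(t))\,dt-Tf(w)\le\beta_\varepsilon-f(w).$$

By (3.4), this says that $\int_0^Tf(\pi y(t))\,dt\le T\beta_\varepsilon$.

**Step 3.** Removal of $\pi$ and $\varepsilon$.

By Step 2, some $t\in[0,T]$ satisfies $f(\pi y(t))\le\beta_\varepsilon<f(x)$. Then $\pi y(t)$ is an interior point of $S$, which forces $y(t)=\pi y(t)$. So $z_\varepsilon=u(t)\in S-h$ and $y_\varepsilon=y(t)\in S$ satisfy

$$g+(F'_{z_\varepsilon}+\varepsilon I)(y_\varepsilon-x)=0,\qquad f(y_\varepsilon)\le\beta_\varepsilon .$$

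By compactness, $(z_\varepsilon,y_\varepsilon)$ converges to some $(z,y)\in(S-h)\times S$ along a sequence $\varepsilon\to0$. The continuity of $f$ and $F'$ gives (3.2). □

The bound in (3.2) is attained when $f$ is a strictly convex quadratic and $x+h$ is its minimizer.

**Corollary 3.2.** *Let $f$, $F$ and $D$ be as in Theorem 3.1. Let $x_0\in D$, and suppose that $S_0=\{u\in D:f(u)\le f(x_0)\}$ is compact, with diameter $R_0$. Choose $\rho>0$ with $S_0+B_\rho[0]\subseteq D$, and choose $M$ with*

$$M>\max_{u\in S_0+B_\rho[0]}\|F'_u\|,\qquad M\rho\ge\max_{u\in S_0}\|F(u)\|.$$

*Then the following hold.*

(a) *There are $z_n\in D$ and $x_{n+1}\in S_0$ satisfying (3.1) and*

$$f(x_{n+1})\le f(x_n)-\frac{\|F(x_n)\|^2}{2M},\quad n\in\mathbb N_0. \tag{3.5}$$

*For any such sequences, $f(x_n)-\min f\le2MR_0^2/n$ for $n\ge1$, and the distance from $x_n$ to the solution set of (1.1) tends to zero.*

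(b) *If $F'_{x^*}$ is invertible at a solution $x^*$, one can take $z_n=x_n$ in (a) for all large $n$. Then $x_n\to x^*$ superlinearly.*

*Proof.* (a) Let $x_n\in S_0$. If $F(x_n)=0$, take $x_{n+1}=z_n=x_n$. Otherwise let $h=-F(x_n)/M$, so that $\|h\|\le\rho$. The level set of $x_n$ is a compact subset of $S_0$. On the convex set $S_0+B_\rho[0]$ we have $\Delta_f(w,u)\le\frac M2\|w-u\|^2$. Hence both $f(x_n+h)$ and $\beta$ are at most the right side of (3.5). Thus ($\mathcal C1$)–($\mathcal C3$) hold at $x_n$, and Theorem 3.1 provides $z_n$ and $x_{n+1}$.

The rest is the standard argument for gradient descent. Put $e_n=f(x_n)-\min f$. Convexity gives $e_n\le R_0\|F(x_n)\|$. As long as $e_{n+1}>0$, (3.5) therefore gives $1/e_{n+1}\ge1/e_n+1/(2MR_0^2)$, which proves the rate. Every cluster point of $\{x_n\}$ in the compact set $S_0$ minimizes $f$, which proves the last claim.

(b) The solution set is convex and $x^*$ is isolated in it, so $x^*$ is the only solution and $x_n\to x^*$. Put $J=F'_{x^*}$ and $e=x-x^*$. As $e\to0$, the Newton point $y=x-F'^{-1}_xF(x)$ satisfies $\|y-x^*\|=o(\|e\|)$. Consequently,

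$$f(x)-f(y)-\frac{\|F(x)\|^2}{2M}=\frac12\Big\langle\Big(J-\frac{J^2}{M}\Big)e,e\Big\rangle+o(\|e\|^2).$$

The matrix $J-J^2/M$ is positive definite because $\|J\|<M$. So the Newton step satisfies (3.5) near $x^*$. □

The hypothesis of the next corollary is invariant under linear changes of variables. It holds with $\kappa=M/m$ when $0<mI\le F'_u\le MI$.

**Corollary 3.3.** *Let $f\in C^2(\mathbb R^d)$ and $F=\nabla f$. Suppose that every $F'_u$ is positive definite and that $F'_u\le\kappa F'_v$ for all $u,v\in\mathbb R^d$. Then (1.1) has a unique solution $x^*$. For every $x_0$ there is a sequence $\{z_n\}$ for which (1.3) satisfies*

$$f(x_{n+1})-f(x^*)\le\Big(1-\frac1\kappa\Big)\big(f(x_n)-f(x^*)\big),\quad n\in\mathbb N_0 .$$

*Proof.* Since $F'_v\ge F'_0/\kappa$, the function $f$ is strongly convex. It therefore has compact level sets and a unique minimizer $x^*$.

Let $x\ne x^*$, $e=x^*-x$, $h=e/\kappa$ and $a=\inf_u\langle F'_ue,e\rangle$. Since $\kappa\ge1$, ($\mathcal C2$) holds. We have $\langle F'_ue,e\rangle\le\kappa a$ for all $u$, so Taylor's formula gives

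$$\Delta_f(w,w-h)\le\frac{a}{2\kappa}\le\frac1\kappa\Delta_f(x^*,x)\quad\text{for all }w .$$

Hence $\beta\le f(x)-\frac1\kappa\big(f(x)-f(x^*)\big)$, and Theorem 3.1 applies. □

We now turn to (1.5), with $F=\nabla f$ and $G=\nabla\gamma$. Put $H=F+G$ and $\varphi=f+\gamma$. We replace the curve (3.3) by a polygon. Given $x=x_n$ and $N\in\mathbb N$, set $u_0=x$ and, for $j=0,\dots,N-1$,

$$L_j=\lambda F'_x+(1-\lambda)F'_{u_j},\qquad y_j=x-L_j^{-1}H(x),\qquad u_{j+1}=u_j+\frac1NL_j^{-1}H(y_j). \tag{3.6}$$

The *search* runs (3.6) for $N=1,2,4,\dots$ and stops at the first trial point with

$$\varphi(y_j)\le\varphi(x)-\frac{\|H(x)\|^2}{4K}, \tag{3.7}$$

where $K$ is defined below. It returns $z_n=u_j$ and $x_{n+1}=y_j$. This is exactly one step of (1.5).

**Theorem 3.4.** *Let $X$ be a real Hilbert space and $\lambda\in[0,1]$. Let $F=\nabla f$ and $G=\nabla\gamma$ be defined on $X$, with $F$ Fréchet differentiable. Suppose that, for all $u,v\in X$:*

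- ($\mathcal C4$) *$mI\le F'_u\le MI$, where $0<m\le M$;*
- ($\mathcal C5$) *$\|F'_u-F'_v\|\le\omega(\|u-v\|)$, where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$;*
- ($\mathcal C6$) *$\|G(u)-G(v)\|\le\ell\|u-v\|$;*
- ($\mathcal C7$) *$\delta:=m-\ell-\lambda^2(M-m)>0$.*

*Put $b=\lambda(M-m)+\ell$ and $K=M+\ell+b^2/\delta$. Then (1.4) has a unique solution $x^*$, and the following hold for every $x_0\in X$.*

(a) *The search at $x_n$ stops, at the latest for the first $N$ with*

$$\omega\Big(\frac{M\|H(x_n)\|}{m^2N}\Big)\le\frac{m^4}{8KM^2}. \tag{3.8}$$

(b) *With $q=1-\frac{m-\ell}{2K}$, the resulting sequence satisfies*

$$\varphi(x_{n+1})-\varphi(x^*)\le q\big(\varphi(x_n)-\varphi(x^*)\big),\qquad\|x_n-x^*\|\le\frac{\|H(x_0)\|}{m-\ell}\,q^{n/2}.$$

(c) *For all large $n$, we have $z_n=x_n$ and*

$$\|x_{n+1}-x^*\|\le\frac{\ell+\omega(\|x_n-x^*\|)}{m}\,\|x_n-x^*\|.$$

*Proof.* The function $\varphi$ is strongly convex with modulus $m-\ell>0$, and $H$ is $(M+\ell)$-Lipschitz. So $\varphi$ has a unique critical point $x^*$, and

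$$\frac{m-\ell}{2}\|x-x^*\|^2\le\varphi(x)-\varphi(x^*)\le\frac{\|H(x)\|^2}{2(m-\ell)}. \tag{3.9}$$

Each $L_j$ is self-adjoint with $mI\le L_j\le MI$, so (3.6) is well defined.

(a) Write $x=x_n$, $g=H(x)$ and $R=M\|g\|/m^2$. Let $N$ satisfy (3.8), and run (3.6) to the end.

**Step 1.** The polygon has short sides.

We have $\|y_j-x\|\le\|g\|/m$ and

$$H(y_j)=\int_0^1\big(F'_{x+t(y_j-x)}-L_j\big)(y_j-x)\,dt+G(y_j)-G(x).$$

Hence $\|H(y_j)\|\le(M-m+\ell)\|g\|/m\le M\|g\|/m$. It follows that $\|u_{j+1}-u_j\|\le R/N$, and that $v=u_N-x$ satisfies $\|v\|\le R$.

**Step 2.** A discrete form of (2.1).

By self-adjointness,

$$\frac1N\sum_{j=0}^{N-1}\langle H(y_j),y_j-x\rangle=-\sum_{j=0}^{N-1}\langle u_{j+1}-u_j,g\rangle=-\langle g,v\rangle .$$

With $r$ as in Lemma 2.4,

$$\frac1N\sum_{j=0}^{N-1}H(y_j)=\sum_{j=0}^{N-1}L_j(u_{j+1}-u_j)=r+E,$$

where

$$E=(1-\lambda)\sum_{j=0}^{N-1}\big[F'_{u_j}(u_{j+1}-u_j)-F(u_{j+1})+F(u_j)\big].$$

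By ($\mathcal C5$) and Step 1, $\|E\|\le R\,\omega(R/N)$.

Let $h=-g/K$ and $w=x+v+h$. Averaging the inequalities $\varphi(y_j)\le\varphi(w)+\langle H(y_j),y_j-w\rangle$ gives

$$\frac1N\sum_{j=0}^{N-1}\varphi(y_j)\le\varphi(w)-\langle g,v\rangle-\langle r+E,v+h\rangle. \tag{3.10}$$

**Step 3.** Some trial point satisfies (3.7).

Since $H$ is $(M+\ell)$-Lipschitz,

$$\varphi(w)\le\varphi(x)+\langle g,v\rangle+\Delta_\varphi(x+v,x)+\langle H(x+v),h\rangle+\frac{M+\ell}{2}\|h\|^2 .$$

Insert this in (3.10), and use (2.2), (2.3) and $\|h\|\le\|g\|/m\le R$. We obtain

$$
\begin{aligned}
\frac1N\sum_{j=0}^{N-1}\varphi(y_j)
&\le\varphi(x)-\frac\delta2\|v\|^2+\langle g,h\rangle+b\|v\|\|h\|+\frac{M+\ell}{2}\|h\|^2+2R^2\omega(R/N)\\
&\le\varphi(x)+\langle g,h\rangle+\frac K2\|h\|^2+2R^2\omega(R/N)\\
&\le\varphi(x)-\frac{\|g\|^2}{2K}+\frac{\|g\|^2}{4K}.
\end{aligned}
$$

The second line maximizes over $\|v\|$, and the third uses (3.8). Hence (3.7) holds for some $j$.

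(b) This follows from (3.7) and (3.9).

(c) By (b), $H(x_n)\to0$. So (3.8) eventually holds with $N=1$, and the search returns $z_n=u_0=x_n$. With $e=x_n-x^*$,

$$x_{n+1}-x^*=F'^{-1}_{x_n}\Big[\int_0^1(F'_{x_n}-F'_{x^*+te})e\,dt-G(x_n)+G(x^*)\Big].$$

The estimate now follows from ($\mathcal C4$)–($\mathcal C6$). □

For arbitrary $z_n$, the usual contraction estimate requires $(M-m)+\ell<m$. Choosing the points thus enlarges the admissible value of $M-m$ by the factor $1/\lambda^2$, and removes the restriction when $\lambda=0$.

Theorem 3.4 also covers the iteration of [13] when $A(x)=\tilde F'_x$ for a potential operator $\tilde F$ satisfying ($\mathcal C4$) and ($\mathcal C5$). If $\|A(x)-F'_x\|\le l$ on $X$, apply it to the splitting $\tilde F+(G+F-\tilde F)$, with $\ell+l$ in place of $\ell$.

Our first example shows that Theorem 3.1 cannot be strengthened to an exact mean value theorem.

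**Example 3.5.** Identify $\mathbb R^2$ with $\mathbb C$. Choose a smooth real function $\tau$, compactly supported in $(0,1)$, with $\int_0^1\cos\tau(t)\,dt=0$. A suitable multiple of a bump function equal to $\pi$ on most of $(0,1)$ will do. Put

$$\psi(p)=\operatorname{Im}\big(e^{i\tau(|p|)}p\big),\qquad k(p)=\int_0^{p_1}\psi(s,p_2)\,ds,\qquad f(p)=\tfrac12|p|^2+\varepsilon k(p).$$

Since $\psi(p)=p_2$ outside the unit disc, $k$ has bounded second derivatives. So $f$ is strongly convex for small $\varepsilon>0$. Also $\nabla k(0)=0$, so $x^*=0$. For $x=(1,0)$,

$$\nabla k(x)=\Big(\psi(x),\ \int_0^1\cos\tau(t)\,dt\Big)=0,$$

and hence $F(x)=x$. The map $p\mapsto e^{i\tau(|p|)}p$ is a diffeomorphism, so $\nabla\psi$ never vanishes. Therefore

$$F'_z(x-x^*)=x+\varepsilon\nabla\psi(z)\ne F(x)\quad\text{for every }z\in\mathbb R^2 .$$

No auxiliary point takes $x$ to the solution in one step.

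The next example limits how far ($\mathcal C7$) can be relaxed.

**Example 3.6.** Let $X=\mathbb R$. If $\ell\ge m$, then $F(s)=ms$ and $G(s)=1-ms$ satisfy ($\mathcal C4$)–($\mathcal C6$), but (1.4) has no solution. So ($\mathcal C7$) is exact for $\lambda=0$.

Now suppose that

$$(2\lambda-1)(M-m)+\ell>m. \tag{3.11}$$

This means $M+\ell>2c$, where $c=\lambda m+(1-\lambda)M$. Let $G(s)=\ell s$. Let $F$ be odd and smooth, with $m\le F'\le M$, $F'(\pm1)=m$, and $F'=M$ outside small neighbourhoods of $\pm1$. If these neighbourhoods are small enough, then $H(1)>2c$.

For every $z$ we have $0<\lambda F'(1)+(1-\lambda)F'(z)\le c$. So every step of (1.5) from $x=1$ lands below $-1$. Since $\varphi$ is even and strictly convex, every such step increases $\varphi$.

Thus ($\mathcal C7$) is exact for $\lambda=1$, apart from the case of equality. For $\lambda>1/2$, descent cannot be guaranteed without a bound on $M/m$, even when $G=0$. For $0<\lambda<1$ and $\ell<m$, the range between ($\mathcal C7$) and (3.11) remains open.

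We end with a numerical illustration of the search.

**Example 3.7.** Consider

$$s+9\arctan s+\tfrac14|s|=0,$$

with $F(s)=s+9\arctan s$, $G(s)=|s|/4$ and $\lambda=1/4$. Here $m=1$, $M=10$, $\ell=1/4$, $\delta=3/16$ and $K=523/12$, and $F'$ is Lipschitz. So Theorem 3.4 applies from every starting point.

Normalize $\varphi(0)=0$ and take $x_0=5$. Then $\varphi(x_0)\approx62.77$, and (3.7) asks for a value of at most about $60.78$. The choice $z_0=x_0$ gives $y_0\approx-8.825$ with $\varphi(y_0)\approx125.3$, which is rejected. For $N=2$, (3.6) gives $u_1\approx-2.332$ and $y_1\approx-3.718$ with $\varphi(y_1)\approx36.8$, which is accepted. By Theorem 3.4, repeating the search produces a sequence converging to $x^*=0$.
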